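# Bootstrapped Value Equivalence: Exact Convergence Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is proper value equivalent (PVE) to the environment for a policy if it gives that policy the correct value function. Enforcing this requires the value function, which an agent typically estimates by planning in the model being learned. We determine when this circular procedure is guaranteed to work in finite Markov decision processes with discount $\gamma$. In each round the agent picks any model that is exactly order-$k$ value equivalent on its last $B$ estimates, and solves that model to obtain the next estimate. Convergence is guaranteed, over all environments and all such choices, if and only if $\gamma^k<\alpha_B$. The thresholds are explicit algebraic numbers: $\alpha_1=1/3$, $\alpha_2=\sqrt2-1$, and $\alpha_B$ increases to $1/2$. If every past estimate is kept, the worst-case error after $t$ rounds is of order $(2\gamma^k)^t$ for $\gamma^k\le1/2$, and for $\gamma^k\ge 1/2$ there is no convergence rate independent of the number of states. A standard rule for choosing the model also fails. For $k=1$, every $\gamma>1/2$ and every finite $B$, maximum-entropy model correction, from a suitable reference model and initial buffer, returns the worst policy forever in an environment with $2B+4$ states. Finally, when estimates are formed from $n\ge1$ real steps followed by the model's value, the exact condition is $\gamma^k+2\gamma^{n+k}<1$ for every buffer size.

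## 1 Introduction

A model-based agent needs its model to be accurate only in the respects that affect its plans. The *value equivalence* (VE) principle makes this precise by requiring correct Bellman updates on a chosen set of policies and functions [7]. Grimm et al. [8] showed that the true value functions are enough, and called the resulting notion *proper value equivalence* (PVE).

True value functions are not available during learning. Section 4 of [8] therefore proposes to interleave model learning with value estimation, and to enforce VE on the estimates produced along the way. It shows that this yields PVE provided the estimates approach the true value function. When the estimates come from planning in the model, however, that proviso is the very thing to be proved.

The bound in [8] closes this circle only when $\gamma^k<1/3$, where $k$ is the number of steps for which the model is unrolled in training. There is an obvious reason to hope for much more. The bound uses one estimate, whereas the agent can keep a buffer of many, and each removes further incorrect models from consideration.

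We determine exactly how much a buffer helps in the worst case. Keeping the last $B$ estimates raises the threshold from $1/3$ to an algebraic number $\alpha_B$, and *no finite buffer raises it to $1/2$*. At or above the threshold the procedure can cycle forever. This happens with tabular models, exact expectations, correct rewards and zero training loss in every round. The lower bounds come from a general construction that turns contractions on a finite metric space into Bellman operators.

We then consider two departures from this setting. First, we fix a published rule for selecting among VE models, maximum-entropy correction [13], and show that it can fail for every $\gamma>1/2$. Second, we mix real rewards into the value targets, in the manner of MuZero [14], and find the exact threshold there too.

## 2 Background

The environment is a Markov decision process (MDP) with finite state and action sets $\mathcal S$ and $\mathcal A$, rewards $r$, transition kernel $p$ and discount $\gamma\in(0,1)$. A policy $\pi$ has the Bellman operator $\mathcal T_\pi v=r_\pi+\gamma P_\pi v$, whose fixed point is its value function $v_\pi$. The optimality operator $\mathcal T_*$ has fixed point $v_*$. Both are $\gamma$-contractions in the maximum norm, which we write $\|\cdot\|$.

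A *model* $\tilde m=(\tilde r,\tilde p)$ is another reward function and kernel on the same states and actions. Its operators and values carry a tilde. Following [8], the order-$k$ VE class for policies $\Pi$ and functions $\mathcal V$ is

$$\mathbb M^k(\Pi,\mathcal V)=\{\tilde m:\ \tilde{\mathcal T}_\pi^kv=\mathcal T_\pi^kv\ \text{ for all }\pi\in\Pi,\ v\in\mathcal V\}.$$

A model is PVE for $\pi$ if $\tilde v_\pi=v_\pi$. Proposition 6 of [8] states that, for every function $v$ and all $k,n\ge1$,

$$\|v_\pi-\tilde{\mathcal T}_\pi^kv_\pi\|\le(\gamma^k+\gamma^n)\|v_\pi-v\|+\|\mathcal T_\pi^nv-\tilde{\mathcal T}_\pi^kv\|.$$

Taking $n=k$ and using contraction, every $\tilde m\in\mathbb M^k(\{\pi\},\{v\})$ satisfies

$$\|\tilde v_\pi-v_\pi\|\le\frac{2\gamma^k}{1-\gamma^k}\,\|v-v_\pi\|.\tag{1}$$

The factor in (1) is below one exactly when $\gamma^k<1/3$.

## 3 Bootstrapped value equivalence

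We study the procedure in which the agent's own plans supply the functions on which VE is enforced.

**Definition 1** (Run). Fix a policy $\pi$, an order $k\ge1$ and a buffer size $B\in\mathbb Z^+\cup\{\infty\}$. A *run* starts from a function $v_0$. In round $t\ge1$ it selects any model

$$\tilde m_t\in\mathbb M^k\big(\{\pi\},\ \{v_i:\max(0,t-B)\le i<t\}\big)$$

and sets $v_t$ to the value function of $\pi$ in $\tilde m_t$.

Thus $\|v_t-v_\pi\|$ is the PVE error of the $t$-th model. We allow any member of the VE class because the VE principle treats its members as interchangeable. Write $\delta_0=\|\mathcal T_\pi^kv_0-v_0\|$ for the initial residual.

The lower bounds of this section hold under a stricter fitting requirement. Call a model *faithful on $\mathcal V$* if it belongs to $\mathbb M^l(\{\pi\},\mathcal V\cup\{0\})$ for every $l\le k$. Such a model has the correct expected reward, and the correct expectation of each $v\in\mathcal V$, at every step of a $k$-step unroll. A run is faithful if each of its models is faithful on its buffer.

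For finite $B$, let $\alpha_B$ be the unique solution in $(0,1/2)$ of

$$(1-2x)\left(1-x^{\lfloor (B+1)/2\rfloor}-x^{\lceil (B+1)/2\rceil}\right)=x^{B+1}.\tag{2}$$

These numbers increase with $B$, and $\alpha_B=\tfrac12-(1+o(1))\,2^{-B-2}$.

| $B$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| $\alpha_B$ | $1/3$ | $\sqrt2-1$ | $\approx0.461$ | $\approx0.481$ | $\to1/2$ |

**Proposition 1.** *Let $k\ge1$ and let $B$ be finite.*

*(i) If $\gamma^k<\alpha_B$, every run in every environment satisfies*
$$\|v_t-v_\pi\|\le4\,(\gamma^k/\alpha_B)^t\,\delta_0\qquad(t\ge1).$$

*(ii) If $\gamma^k\ge\alpha_B$, some environment has a faithful run from $v_0=0$ in which $v_1,v_2,\dots$ has period $2B$ and never equals $v_\pi$.*

All proofs are in Appendix A. For a sense of scale, the Atari experiments in [8] use $\gamma=0.997$ and five unroll steps. At that discount the guarantee needs $k\ge366$ when $B=1$, and no finite buffer provides it for $k\le230$.

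One might suspect that the failure comes from forgetting old estimates, or from planning infinitely deep. The next result rules out both explanations. In a run of *depth* $q$, the planning step is $v_t=\tilde{\mathcal T}_\pi^{qk}v_{t-1}$, computed in $\tilde m_t$. Depth $\infty$ is Definition 1. Depth 1 is ordinary iteration of $\mathcal T_\pi^k$, whose error decays as $\gamma^{kt}$.

**Proposition 2.** *Let $k\ge1$ and $B=\infty$.*

*(i) Every run, of any depth, satisfies*
$$\|v_t-v_\pi\|\le\frac{(2\gamma^k)^t}{1-\gamma^k}\,\delta_0\qquad(t\ge1).$$

*(ii) For every $N$ and every depth $2\le q\le\infty$, some environment has a faithful run from $v_0=0$ with $\delta_0>0$ and*
$$\|v_t-v_\pi\|=\min(2\gamma^k,1)^t\,\delta_0\qquad(0\le t\le N).$$

*(iii) Every run of depth $\infty$ has $v_t=v_\pi$ for all $t\ge|\mathcal S|+1$.*

For $\gamma^k\le1/2$, parts (i) and (ii) agree to within a factor of two. Planning even twice as deep as the model was trained therefore changes the worst-case rate from $\gamma^k$ to $2\gamma^k$. For $\gamma^k\ge1/2$ the error can stay at its initial level for arbitrarily many rounds, in a large enough environment.

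The upper bounds also cover control. Take $k=1$, require VE for all policies, and let $v_t$ be the optimal value function of $\tilde m_t$. Then Propositions 1(i), 2(i) and 2(iii) hold with $\mathcal T_*$ and $v_*$ in place of $\mathcal T_\pi$ and $v_\pi$.

### Bellman operators can imitate arbitrary contractions

If $v_i$ is in the buffer of round $t$, contraction of the model's operator gives

$$\|v_t-\mathcal T_\pi^kv_i\|\le\gamma^k\|v_t-v_i\|.\tag{3}$$

The rate bounds above use only inequalities of this kind. They ignore that Bellman operators for a policy are affine and monotone. The next result explains why nothing is lost.

**Proposition 3.** *Let $X$ be a finite metric space, and let $f,g_1,\dots,g_N$ be $\gamma^k$-Lipschitz maps from subsets of $X$ into $X$. There are a finite one-action environment with operator $\mathcal T$, models $\tilde m_1,\dots,\tilde m_N$ with operators $\tilde{\mathcal T}_1,\dots,\tilde{\mathcal T}_N$, and an isometric embedding $\iota:X\to\mathbb R^{\mathcal S}$ such that*

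$$\mathcal T^k\iota(x)=\iota(f(x)),\qquad\tilde{\mathcal T}_t^k\iota(x)=\iota(g_t(x))$$

*wherever the right-hand sides are defined. Each $\tilde m_t$ is faithful on $\{\iota(x):g_t(x)=f(x)\}$. If all the maps are defined and agree at a point $o$, one may take $\iota(o)=0$.*

To build a bad run, it is thus enough to specify suitable distances. The resulting state space can be very large. The examples in the next section are small and explicit.

## 4 Choosing among value-equivalent models

An algorithm commits to one member of the VE class, and a sensible choice might avoid the runs above. A natural one is the exact form of Model Correcting Value Iteration [13].

Here the rewards are known, and the agent has a reference kernel $\hat p$, which we take to have full support. For each pair $(s,a)$, the row $\tilde p_t(\cdot|s,a)$ minimizes $\mathrm{KL}(q\,\|\,\hat p(\cdot|s,a))$ over distributions $q$ subject to

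$$q\cdot v=p(\cdot|s,a)\cdot v\quad\text{for every $v$ in the buffer.}$$

The estimate $v_t$ is the optimal value function of this model. It enters the buffer, displacing the oldest entry if the buffer is full. A finite buffer may be initialized with $B$ functions, the newest of which is $v_0$. We call this *maximum-entropy correction*. With *warm starts*, the reference kernel after the first round is the previous model's kernel.

Say that a round *fails completely* if, at some state with optimal value $1/(1-\gamma)$, every optimal policy of the model has true value $-1/(1-\gamma)$. For rewards in $[-1,1]$, no larger loss is possible.

**Proposition 4.** *Let $\gamma>1/2$. In (i) and (ii) the environment is deterministic, with two actions and rewards in $[-1,1]$.*

*(i) For every finite $B$, there are an environment with $2B+4$ states, a reference kernel and an initial buffer for which every round of maximum-entropy correction fails completely.*

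*(ii) For every $N$, there are an environment with $2N+2$ states and a reference kernel for which rounds $1,\dots,N$ fail completely, starting from the buffer $\{0\}$. This holds with an unlimited buffer, and also with warm starts and any buffer size.*

*(iii) With warm starts, $v_t\to v_*$ in every environment. This part holds for all $\gamma<1$.*

By the control version of Proposition 1(i), maximum-entropy correction always converges when $\gamma<\alpha_B$. Only the interval $[\alpha_B,1/2]$, of width about $2^{-B-2}$, is left undecided for this rule. For $\gamma>1/2$ and an unlimited buffer, part (ii) and Proposition 2(iii) show that the worst-case number of rounds is $\Theta(|\mathcal S|)$. Warm starts remove the cycle but not this delay.

### A MuZero-style variant: value targets with real rewards

MuZero trains its value estimate on $n$ real rewards followed by a value obtained from search in the model. The analysis in [8] simplifies this by identifying the search value with the value estimate. We consider the opposite idealization, in which search evaluates the policy exactly in the model.

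An *$n$-step run* selects $\tilde m_t$ as in Definition 1, computes the value function $\tilde v_t$ of $\pi$ in $\tilde m_t$, and sets $v_t=\mathcal T_\pi^n\tilde v_t$.

**Proposition 5.** *Let $n,k\ge1$ and $B\in\mathbb Z^+\cup\{\infty\}$. Every $n$-step run in every environment converges to $v_\pi$ if and only if*

$$\gamma^k+2\gamma^{n+k}<1.$$

*Otherwise, a ring with $n+k$ states has a constant $n$-step run with $v_t\ne v_\pi$. If in addition $k$ divides $n$, some environment has such a run that is faithful.*

Here the buffer does not change the threshold at all. In Definition 1 the model's value function is tested in the next round, so a wrong estimate must keep moving. In an $n$-step run it need never be tested, and a wrong model and a wrong estimate can confirm each other. For $\gamma=0.997$ and $k=5$, the condition requires $n\ge1626$. This is a limit on what exact VE guarantees in the idealized loop, and not a prediction about MuZero's behavior in practice.

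## 5 Related work

The VE classes were introduced in [7, 8], and approximate versions with performance bounds in [9]. Those guarantees concern a given set of functions. Our question is what happens when the models generate the set. Iterative value-aware model learning [5] applies one backup per fitted model. In the exact setting this is depth 1, where the difficulty does not arise.

The closest results are due to Rakhsha et al. Operator Splitting Value Iteration [12] corrects the rewards of a fixed kernel $\hat P$, and is a run with $B=k=1$. Its contraction factor is at most $\frac{\gamma}{1-\gamma}\|P-\hat P\|_\infty$, so the constant $1/3$ is implicit there as well as in (1). We do not claim that case as new. The method of [13] uses several past value functions, with guarantees that depend on the accuracy of the reference model. We know of no earlier sharp threshold for $B\ge2$, nor of an earlier counterexample covering every buffer size.

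Matching an operator on past iterates is also the idea behind multisecant and Anderson methods [4, 15]. Proposition 2(iii) is the classical finite-termination argument for multisecant methods, and Proposition 4(iii) is a standard use of information projections [3]. Goyal and Grand-Clément [6] show that methods confined to the span of past iterates and their backups cannot beat value iteration in the worst case. Proposition 2 shows that planning in VE models can be strictly slower than it.

Other failures of MuZero's loss arise from sampling in stochastic environments or models [10, 16]. Ours persist with exact expectations. Chang et al. [2] study the difficulties of search in learned models empirically.

Proposition 3 adapts the linearization of Lipschitz maps that goes back to Arens and Eells [1], together with McShane's extension theorem [11]. The ring in Proposition 5 is modeled on the ring examples of [8].

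## 6 Conclusion and future work

A model trained for value equivalence on its last $B$ plans is guaranteed to approach PVE exactly when $\gamma^k<\alpha_B$. Memory improves this threshold from $1/3$ towards $1/2$ and no further. A guarantee that is independent of the state space, and valid for every VE model, therefore needs an unroll of order $1/(1-\gamma)$ steps as $\gamma\to1$.

Our results are worst-case statements, and we have not shown that the cycles attract nearby runs. Two further questions remain open. One is the exact threshold for maximum-entropy correction within $[\alpha_B,1/2]$. The other is which natural conditions on the selection rule give convergence rates independent of $|\mathcal S|$ for short unrolls.

## A Appendix

Throughout, $\alpha=\gamma^k$ and $F=\mathcal T_\pi^k$, and $G_t$ is the corresponding $k$-step operator of $\tilde m_t$. The operators $F$ and $G_t$ are $\alpha$-contractions that agree on the buffer of round $t$.

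### A.1 Constructions

#### A.1.1 The critical metric

Fix a finite $B$ and put $b_-=\lfloor(B+1)/2\rfloor$ and $b_+=\lceil(B+1)/2\rceil$. Then $1\le b_-\le b_+\le B$ and $b_-+b_+=B+1$.

On $[0,1/2]$, the left side of (2) is a product of nonnegative decreasing factors and falls from 1 to 0. The right side increases strictly from 0. Hence $\alpha_B$ exists and is unique. Increasing $B$ raises the left side and lowers the right, so $\alpha_B$ increases. Equation (2) gives $1-2\alpha_B=O(2^{-B})$, and substituting this back gives $1-2\alpha_B\sim2^{-B-1}$.

Write $\theta=\alpha_B$ and $c=\theta/(1-\theta)\in(0,1)$. Define

$$d_0=0,\qquad d_i=c+(1-c)\,\theta^{1-i}\quad(1\le i\le B+1).$$

**Lemma 1.** *The sequence $d$ is increasing, $d_1=1$, and:*

*(a) $d_i=\theta(d_1+d_{i+1})$ for $1\le i\le B$;*

*(b) $d_{B+1}=d_{b_-}+d_{b_+}$;*

*(c) $d_{x+y}\le d_x+d_y$ whenever $x,y\ge0$ and $x+y\le B+1$;*

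*(d) $d_B<2$.*

*Proof.* Part (a) follows from $\theta(1+c)=c$. For (b), equation (2) gives

$$d_{B+1}-d_{b_-}-d_{b_+}=\frac{\theta^{-B}}{1-\theta}\Big[(1-2\theta)(1-\theta^{b_-}-\theta^{b_+})-\theta^{B+1}\Big]=0.$$

For (c) we may assume $x,y\ge1$. The sequence $d_1,\dots,d_{B+1}$ is convex, so $d_y+d_{B+1-y}\ge d_{b_-}+d_{b_+}=d_{B+1}$. Using convexity again,

$$d_{x+y}-d_x\le d_{B+1}-d_{B+1-y}\le d_y.$$

Finally, (a) and (c) give $d_B\le\theta(2+d_B)$, so $d_B\le2c<2$. ∎

On the cycle $\mathbb Z_{2B}$, let $|t-t'|$ denote cyclic distance, and put

$$D(t,t')=d_{|t-t'|},\qquad W_t=\{t-B,\dots,t-1\}.$$

All nonzero values of $D$ lie in $[1,2]$, so $D$ is a metric. Note that $t\notin W_t$.

**Lemma 2.** *If $i\in W_t$ and $i'\in W_{t'}$, then*

$$D(t,t')\le\theta\,\big[D(t,i)+D(i,i')+D(i',t')\big].$$

*Proof.* Assume $t\ne t'$. Put $g=|t-t'|$ and $y=|i-i'|$, and write $t=i+x$ and $t'=i'+x'$ with $1\le x,x'\le B$. The bracket equals $d_x+d_y+d_{x'}$.

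Choose integer representatives of $i$ and $i'$ that differ by $y$. By symmetry we may assume $i+x\ge i'+x'$. Then $g\le y+x-x'$, so $g+1\le x+y$.

We claim $d_{g+1}\le d_x+d_y$. If $g+1\le x$, this follows from monotonicity. Otherwise Lemma 1(c) gives $d_{g+1}\le d_x+d_{g+1-x}\le d_x+d_y$. By Lemma 1(a),

$$d_g=\theta(d_1+d_{g+1})\le\theta(d_{x'}+d_x+d_y).\qquad∎$$

#### A.1.2 The pulse MDP

Fix $\gamma>1/2$ and $N\ge1$. There are two actions, $\pm1$, and $2N+2$ states.

- The state $\mathsf{end}$ is absorbing and pays 0.
- At the state $\mathsf{fork}$, action $a$ pays $a$ and returns to $\mathsf{fork}$.
- For $\sigma=\pm1$ and $1\le j\le N$, the state $(\sigma,j)$ pays $\sigma$ and moves to $\mathsf{end}$ under either action.

Choose $h$ with $2<h<1/(1-\gamma)$. The *pulse* $e_j$ is the function equal to $\sigma h$ at $(\sigma,j)$, for both signs $\sigma$, and 0 elsewhere. Every true transition leads to $\mathsf{end}$ or $\mathsf{fork}$, so $p(\cdot|s,a)\cdot e_j=0$ for all $s,a,j$.

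Put $Q_j(s,a)=e_j(s)$, except that $Q_j(\mathsf{fork},+1)=2-h<0$. Define

$$\tau_j(s,a)=\frac{Q_j(s,a)-r(s,a)}{\gamma}.$$

These numbers belong to $\{0,\pm1/\gamma,\pm(h-1)/\gamma\}$. They lie in $(-h,h)$ because $1<h-1<\gamma h$.

**Lemma 3.** *Suppose a model has the true rewards and satisfies $\tilde p(\cdot|s,a)\cdot e_j=\tau_j(s,a)$ for all $(s,a)$. Then its optimal value function is $e_j$, and a round using it fails completely.*

*Proof.* Backing up $e_j$ in the model gives the action values $Q_j$, whose maximum over actions is $e_j$. So $e_j$ is the optimal value function, and $-1$ is the only optimal action at $\mathsf{fork}$. In the environment, always taking that action there earns $-1/(1-\gamma)$, while always taking $+1$ earns $1/(1-\gamma)$. ∎

For $\eta\in\mathbb R^N$, let $q_\eta$ be the distribution proportional to $\exp(\sum_j\eta_je_j/h)$. It has full support, and

$$q_\eta\cdot e_j=\frac{h\sinh\eta_j}{1+\sum_{i=1}^N\cosh\eta_i}.\tag{4}$$

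As $\eta_j$ varies with the other coordinates fixed, (4) takes every value in $(-h,h)$.

**Lemma 4.** *Let $W\subseteq\{1,\dots,N\}$, and obtain $\eta'$ from $\eta$ by setting the coordinates in $W$ to zero. Then $q_{\eta'}$ is the unique minimizer of $\mathrm{KL}(q\,\|\,q_\eta)$ subject to $q\cdot e_i=0$ for all $i\in W$.*

*Proof.* By (4), $q_{\eta'}$ is feasible. The function $\log(q_{\eta'}/q_\eta)$ is a constant plus a linear combination of the $e_i$ with $i\in W$. Its mean is therefore the same under every feasible $q$. Hence, on the feasible set, $\mathrm{KL}(q\,\|\,q_\eta)$ equals $\mathrm{KL}(q\,\|\,q_{\eta'})$ plus a constant. ∎

### A.2 Proofs

We begin with Proposition 3, which the other lower bounds use.

#### Proof of Proposition 3

Let $D_X$ be the metric on $X$. If no common point $o$ is given, adjoin one at a distance $R>\operatorname{diam}(X)/\alpha$ from every point, and let all the maps send it to one fixed element of the original space. The result is a metric space, and the maps remain $\alpha$-Lipschitz.

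*The embedding.* Let $K$ be the set of 1-Lipschitz functions $\varphi:X\to\mathbb R$ with $\varphi(o)=0$. It is a bounded polytope. Let $E$ be its set of vertices, and define

$$\mathcal S=E\times\{0,\dots,k-1\},\qquad\iota(x)(\varphi,j)=\gamma^j\varphi(x).$$

Then $\iota(o)=0$ and

$$\|\iota(x)-\iota(y)\|=\max_{\varphi\in K}|\varphi(x)-\varphi(y)|=D_X(x,y),$$

where the maximum is attained by $\varphi=D_X(\cdot,y)-D_X(o,y)$.

*The dynamics.* Let $g:Y\to X$ be any one of the maps, and let $\varphi\in E$. The function

$$\psi(y)=\frac{\varphi(g(y))-\varphi(g(o))}{\alpha}\qquad(y\in Y)$$

is 1-Lipschitz and vanishes at $o$. McShane's formula $x\mapsto\min_{y\in Y}[\psi(y)+D_X(x,y)]$ extends it to an element of $K$. Write this element as a convex combination $\sum_{\varphi'\in E}w_g(\varphi'|\varphi)\,\varphi'$.

Define a one-action MDP with operator $\mathcal T_g$ as follows. For $j\ge1$, the state $(\varphi,j)$ pays 0 and moves to $(\varphi,j-1)$. The state $(\varphi,0)$ pays $\varphi(g(o))$ and moves to $(\varphi',k-1)$ with probability $w_g(\varphi'|\varphi)$.

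We claim that, for $x\in Y$ and $0\le l\le k$,

$$\mathcal T_g^l\iota(x)(\varphi,j)=\begin{cases}\gamma^j\varphi(g(x)),&j<l,\\ \gamma^j\varphi(x),&j\ge l.\end{cases}\tag{5}$$

This holds for $l=0$. Suppose it holds for some $l<k$. At states with $j\ge1$, the claim for $l+1$ follows from the deterministic transition. At $(\varphi,0)$, since $k-1\ge l$, the next backup equals

$$\varphi(g(o))+\gamma\sum_{\varphi'}w_g(\varphi'|\varphi)\,\gamma^{k-1}\varphi'(x)=\varphi(g(o))+\alpha\psi(x)=\varphi(g(x)).$$

This proves (5).

Take the MDP built from $f$ as the environment, and the MDP built from $g_t$ as $\tilde m_t$. The case $l=k$ of (5) gives the required identities. The right side of (5) depends on $g$ only through $g(x)$, and all the maps agree at $o$. This gives faithfulness. ∎

#### Proof of Proposition 1

**(i)** Write $\Delta(t,t')=\|v_t-v_{t'}\|$ and $\rho=\alpha/\theta<1$. Let $t\ge1$.

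For $1\le i<B$, the function $v_{t-1}$ is in the buffers of rounds $t$ and $t+i$. Passing through $Fv_{t-1}$ and applying (3) twice gives

$$\Delta(t,t+i)\le\alpha\big[\Delta(t-1,t)+\Delta(t-1,t+i)\big].\tag{6}$$

For $i=B$, put $j=t-1+b_-$, so that $v_j$ is in the buffer of round $t+B$. Passing through $Fv_{t-1}$ and $Fv_j$ gives

$$\Delta(t,t+B)\le\alpha\big[\Delta(t-1,t)+\Delta(t-1,j)+\Delta(j,t+B)\big].\tag{7}$$

The index gaps on the right of (7) are $1$, $b_-$ and $b_+$.

Fix $T\ge1$ and define

$$\mu_t=\max\{\Delta(t',t'+i)/d_i:\ t'\ge t,\ 1\le i\le B,\ t'+i\le T\},$$

with an empty maximum equal to 0. In (6) and (7), every index on the right lies between $t-1$ and the larger index on the left. Lemma 1(a,b) therefore gives $\mu_t\le\rho\mu_{t-1}$ for all $t\ge1$.

In particular $\mu_1\le\rho\mu_0$, so the maximum defining $\mu_0$ is attained at $t'=0$. For $1\le i\le B$, inequality (3) gives $\Delta(0,i)\le\delta_0+\alpha\Delta(0,i)$. Since $d_i\ge1$, we obtain $\mu_0\le\delta_0/(1-\alpha)$, and hence

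$$\Delta(T-1,T)\le\frac{\rho^{T-1}\delta_0}{1-\alpha}.$$

Passing through $Fv_{T-1}$ gives $\|Fv_T-v_T\|\le2\alpha\Delta(T-1,T)$. As $\alpha<\theta<1/2$,

$$\|v_T-v_\pi\|\le\frac{\|Fv_T-v_T\|}{1-\alpha}\le\frac{2\theta}{(1-\alpha)^2}\,\rho^T\delta_0\le4\rho^T\delta_0.$$

**(ii)** We use the metric $D$ of Section A.1.1. For $t,i\in\mathbb Z_{2B}$, define vectors $x_t$ and $y_i$, with coordinates indexed by $u\in\mathbb Z_{2B}$, by

$$x_t(u)=D(t,u),\qquad y_i(u)=\min_{t',\ i'\in W_{t'}}\big[D(t',u)+\theta D(t',i')+\theta D(i',i)\big].$$

The triangle inequality gives $\|x_t-x_{t'}\|=D(t,t')$ and $\|y_i-y_j\|\le\theta D(i,j)$.

Let $i\in W_t$. Choosing $(t',i')=(t,i)$ shows that $y_i(u)\le x_t(u)+\theta D(t,i)$. In the other direction, for every $t'$ and $i'\in W_{t'}$, Lemma 2 gives

$$x_t(u)\le D(t,t')+D(t',u)\le\theta D(t,i)+\big[D(t',u)+\theta D(t',i')+\theta D(i',i)\big].$$

Minimizing over $(t',i')$, we conclude that $\|x_t-y_i\|\le\theta D(t,i)$.

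Let $X$ consist of all the $x_t$ and $y_i$. Define

$$f(x_i)=y_i\ \ (i\in\mathbb Z_{2B}),\qquad g_t(x_i)=y_i\ \ (i\in W_t),\qquad g_t(x_t)=x_t.$$

The inequalities above show that these maps are $\theta$-Lipschitz. They are thus $\alpha$-Lipschitz, and Proposition 3 applies.

Set $v_0=0$. For $t\ge1$, use the model of $g_t$ and put $v_t=\iota(x_t)$, with indices modulo $2B$. This model is faithful on $0$ and on $\{\iota(x_i):i\in W_t\}$, hence on its buffer. Its $k$-step operator fixes $v_t$, so $v_t$ is its value function. We have obtained a faithful run of period $2B$.

Finally, if $v_t=v_\pi$ for some $t\ge1$, then $G_{t+1}v_t=Fv_t=v_t$, which forces $v_{t+1}=v_t$. This contradicts $D(t,t+1)=1$. ∎

#### Proof of Proposition 2

**(i)** For $i\ge0$, let $\Omega_i$ be the closure of

$$\{v_\pi\}\cup\{G_t^lv_{t-1}:t>i,\ l\ge1\}.\tag{8}$$

Whatever the depth, $v_t\in\Omega_i$ for all $t>i$.

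Consider the closed ball with center $Fv_0$ and radius $R=\alpha\delta_0/(1-\alpha)$. The maps $F$ and $G_t$ all send $v_0$ to its center, and $\alpha(R+\delta_0)=R$. So they all map the ball into itself. The ball therefore contains $v_\pi$ and, by induction starting from $G_1v_0$, the rest of $\Omega_0$. Thus $\operatorname{diam}\Omega_0\le2\alpha\delta_0/(1-\alpha)$.

Now let $i\ge1$. Each element of (8) has the form $Gw$, where $w\in\Omega_{i-1}$ and $G$ is either $F$ or some $G_t$ with $t>i$. Since $Gv_i=Fv_i$ and $v_i\in\Omega_{i-1}$,

$$\|Gw-Fv_i\|\le\alpha\operatorname{diam}\Omega_{i-1}.$$

Hence $\operatorname{diam}\Omega_i\le2\alpha\operatorname{diam}\Omega_{i-1}$. The bound follows because $v_t$ and $v_\pi$ both lie in $\Omega_{t-1}$.

**(ii)** Put $\lambda=\min(2\alpha,1)$. Take distinct points, in the order

$$x_0,\ y_0,\ x_1,\ y_1,\ \dots,\ x_N,\ y_N,\ z.$$

Give $x_i$ the height $\lambda^i$ and $y_i$ the height $\lambda^{i+1}/2$. Define the distance between two distinct points to be the height of the earlier one. No height exceeds twice an earlier height, so the triangle inequality holds.

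Let $f(x_i)=y_i$ for all $i$, and $f(z)=z$. For $1\le t\le N$, let

$$g_t(x_i)=y_i\ \ (i<t),\qquad g_t(y_{t-1})=g_t(x_t)=x_t.$$

Take two points with distinct images under one of these maps. The earlier point is some $x_i$ with image $y_i$, and the other image comes after $y_i$. Their distance is therefore multiplied by $\lambda/2\le\alpha$.

Apply Proposition 3 with $o=x_0$, and put $v_t=\iota(x_t)$. Since $g_t^q(x_{t-1})=x_t$ for every $q\ge2$, these are the first $N$ rounds of a faithful run of any depth $2\le q\le\infty$. The run may be continued using the environment as the model. We have $v_\pi=\iota(z)$, so $\|v_t-v_\pi\|=\lambda^t$. Also $\delta_0=\|\iota(y_0)-\iota(x_0)\|=1$.

**(iii)** For some $t\le|\mathcal S|+1$, the function $v_t$ lies in the affine hull of $v_0,\dots,v_{t-1}$. The affine maps $F$ and $G_t$ agree on this hull, so $Fv_t=G_tv_t=v_t$ and $v_t=v_\pi$. Every later $G_{t'}$ then fixes $v_\pi$, so $v_{t'}=v_\pi$. ∎

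*Control.* Order-one VE for all policies gives agreement of the backups for each action on the buffer. These backups are affine, so they agree on its affine hull, and hence so do the optimality operators. The proofs of Propositions 1(i), 2(i) and 2(iii) use only this agreement and contraction.

#### Proof of Proposition 4

For (i) and (ii) we use the pulse MDP, with reference rows $\hat p(\cdot|s,a)=q_{\eta(s,a)}$.

**(i)** Take $N=B+1$. For each $(s,a)$ and $j$, choose $\eta_j(s,a)$ so that (4) equals $\tau_j(s,a)$ when all other coordinates are zero.

Suppose the buffer consists of all pulses except $e_j$. By Lemma 4, the correction sets every coordinate except the $j$-th to zero. By Lemma 3, the round returns $e_j$ and fails completely.

Initialize the buffer with $e_2,\dots,e_N$, oldest first. Round 1 returns $e_1$ and displaces $e_2$. Round 2 therefore returns $e_2$, and the process continues cyclically forever.

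**(ii)** For each $(s,a)$, choose $\eta_N,\eta_{N-1},\dots,\eta_1$ in that order. Choose $\eta_j$ so that (4) equals $\tau_j(s,a)$ when the coordinates below $j$ are zero and those above $j$ have their chosen values.

We show by induction that round $t\le N$ uses the reference rows with coordinates $1,\dots,t-1$ set to zero. By Lemma 3, such a round returns $e_t$ and fails completely.

In round 1 the constraint from $v_0=0$ is vacuous, so the claim holds. With an unlimited buffer, round $t$ has the constraints from $e_1,\dots,e_{t-1}$, and Lemma 4 gives the claim. With warm starts, coordinates $1,\dots,t-2$ are already zero. The buffer contains $e_{t-1}$ and no later pulse, so Lemma 4 gives the same model.

**(iii)** Csiszár's inequality [3] states that if $q^*$ minimizes $\mathrm{KL}(\cdot\,\|\,\hat q)$ over a convex set, with finite value, then every $q$ in that set satisfies

$$\mathrm{KL}(q\,\|\,\hat q)\ge\mathrm{KL}(q\,\|\,q^*)+\mathrm{KL}(q^*\,\|\,\hat q).$$

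The true row is feasible in every round. Put $\tilde p_0=\hat p$ and telescope. For each row,

$$\sum_{t\ge1}\mathrm{KL}(\tilde p_t\,\|\,\tilde p_{t-1})\le\mathrm{KL}(p\,\|\,\hat p)<\infty.$$

By Pinsker's inequality, $\tilde p_{t+1}-\tilde p_t\to0$. For $t\ge1$, the optimality operator of $\tilde m_t$ fixes $v_t$, while that of $\tilde m_{t+1}$ sends it to $\mathcal T_*v_t$. Since $\|v_t\|\le\|r\|/(1-\gamma)$,

$$\|\mathcal T_*v_t-v_t\|\le\gamma\|v_t\|\max_{s,a}\|\tilde p_{t+1}(\cdot|s,a)-\tilde p_t(\cdot|s,a)\|_1\longrightarrow0.$$

Hence $v_t\to v_*$. ∎

#### Proof of Proposition 5

*Sufficiency.* By (1),

$$\|v_t-v_\pi\|\le\gamma^n\|\tilde v_t-v_\pi\|\le\frac{2\gamma^{n+k}}{1-\gamma^k}\|v_{t-1}-v_\pi\|.$$

The factor is below one when $\gamma^k+2\gamma^{n+k}<1$.

*Necessity.* Suppose $\gamma^k+2\gamma^{n+k}\ge1$. Then there is $\kappa\in(0,1]$ with

$$\gamma^k\kappa^k(1+\gamma^n)=1-\gamma^{n+k}.$$

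Let the environment be the one-action ring $s\mapsto s+1$ on $\mathbb Z_{n+k}$ with zero rewards, so that $v_\pi=0$. Let $u(0)=1$ and $u(s)=-1$ for $s\ne0$, and put $v=\mathcal T^nu$. Then $v(s)=\gamma^nu(s+n)$ and $\mathcal T^kv=\gamma^{n+k}u$. Since $n,k\ge1$,

$$u(k)=-1,\qquad(u-v)(0)=1+\gamma^n,\qquad(u-v)(k)=-(1+\gamma^n).$$

In the model, state $s$ pays $(1-\gamma\kappa)u(s)$. It moves to state $0$ with probability $(1+\kappa u(s))/2$, and to state $k$ otherwise. Its transition matrix satisfies

$$\tilde Pu=\kappa u,\qquad\tilde P(u-v)=\kappa(1+\gamma^n)u.$$

The first identity shows that $u$ is the model's value function. Together they give

$$\tilde{\mathcal T}^kv=u-\gamma^k\tilde P^k(u-v)=\big(1-\gamma^k\kappa^k(1+\gamma^n)\big)u=\gamma^{n+k}u=\mathcal T^kv.$$

Using this model in every round produces the constant $n$-step run $v_t=v\ne v_\pi$. Its buffer contains only $v$, so the run is valid for every $B$.

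*Faithfulness.* Suppose also that $n=n'k$. Carry out the ring construction with discount $\alpha$, order 1 and $n'$ real steps. Its condition, $\alpha+2\alpha^{n'+1}\ge1$, is the one we assumed. In that ring, let

$$X=\{0\}\cup\{\mathcal T^ju:0\le j\le n'+1\}.$$

Let $f$ be the restriction of $\mathcal T$ to $\{0\}\cup\{\mathcal T^ju:j\le n'\}$, and let $g_1$ be the restriction of $\tilde{\mathcal T}$ to $\{u,v\}$. Both are $\alpha$-Lipschitz maps into $X$, and they agree at $v$.

Proposition 3 now gives an environment with discount $\gamma$ and a model that is faithful on $\iota(v)$ and has value function $\iota(u)$. In this environment, $n$ backups send $\iota(u)$ to $\iota(v)$, while the true value function is $\iota(0)\ne\iota(v)$. This is the required constant faithful run. ∎
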